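# 分割可能文脈自由文法の生成能力

Claude

*Autonomous unpublished manuscript*

あらまし　但馬と小谷は，生成規則の分割により定まる文脈自由文法の部分族を導入した．本稿ではその生成能力を調べる．すべての単純決定性文法を許し，記号の代入で保たれる分割から得られる言語族はちょうど6個であり，有限個の語の違いを無視すれば3個である．証明の中心は新しい標準形定理である．空語を含まない任意の文脈自由言語は，非終端記号，終端記号，右辺の長さの組ごとに高々一つの規則をもつ Greibach 標準形の文法で生成できる．

# The generative power of partitionable context-free grammars

**Abstract**　Tajima and Kotani generalized simple deterministic grammars by partitioning the possible rules and allowing at most one rule from each block. We ask which language classes arise in this way. The partitions that admit all simple deterministic grammars and are preserved by substitution of symbols give exactly six classes, and only three up to finite differences. The main step is a new normal form: every $\varepsilon$-free context-free language has a grammar with at most one rule of each of the forms $A\to a$, $A\to aB$, $A\to aBC$ for every $A$ and $a$. Three rules are necessary, but two suffice after finitely many words are removed. Over $\sigma$ letters, the conversion has polynomial cost, and its optimal exponent is $\Theta(\sigma\log\sigma)$.

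## 1 Introduction

A grammar in Greibach normal form [6] is simple deterministic [8] if a nonterminal and a terminal determine at most one rule. To extend query learning beyond these grammars, Tajima and Kotani [11] introduced partitionable grammars. An equivalence relation $\sim$ on rules is fixed, and a grammar may contain at most one rule from each class. Their only example of $\sim$ gives the simple deterministic grammars themselves. It is natural to ask what the finer partitions generate. One might expect a long hierarchy, growing with the number of rules allowed for a nonterminal and a terminal.

Known refinements of Greibach normal form [10][12] prescribe the shapes of rules, and do not bound this number. For pushdown automata, explicit choices can be removed by using $\varepsilon$-moves [2], and the total number of guesses gives an infinite hierarchy [5]. A Greibach grammar, however, has neither $\varepsilon$-moves nor states to carry information from one subtree to the next.

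The closest earlier results are homomorphic characterizations. Marking each terminal with its rule shows that every $\varepsilon$-free context-free language is a letter-to-letter image of a simple deterministic language (see, for example, [7]). The alphabet then grows with the grammar. Crespi Reghizzi and San Pietro removed such a dependence from two other theorems. They obtained $2\sigma$ letters in Medvedev's theorem for regular languages [3], and a number of brackets polynomial in $\sigma$ in the non-erasing Chomsky–Schützenberger theorem [4]. We know of no earlier language-independent bound on the number of rules per nonterminal and terminal.

In this paper, we prove that this bound is three, and that the three rules can be distinguished by their lengths alone (Theorem 4). It follows that exactly $3\sigma$ letters are needed in the characterization by simple deterministic languages (Corollary 10). We show that the exponent of our conversion is optimal up to a constant factor (Theorem 11). We then classify the partitions described in the abstract (Theorem 12), and apply the result to the learning model of [11] (Theorem 15).

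## 2 Preliminaries and definitions

Let $\Sigma$ be an alphabet of $\sigma\ge2$ letters. Unless stated otherwise, a context-free grammar (CFG) $G=(N,\Sigma,P,S)$ has only rules $A\to a\beta$ with $a\in\Sigma$, $\beta\in N^*$ and $|\beta|\le2$. Such a rule is an *$a$-rule of $A$*, and its *rank* is $|\beta|$. These grammars generate all $\varepsilon$-free context-free languages, which we call CFLs.

We write $L_G(\gamma)$ for the set of terminal words derived from $\gamma$, and put $L(G)=L_G(S)$. Let $u\backslash L/v=\{w\mid uwv\in L\}$ and $u\backslash L=u\backslash L/\varepsilon$.

A CFG is *simple deterministic* (an SDG) if each nonterminal has at most one $a$-rule for each $a$. Its language is called an SDL. Every SDL is prefix-free.

### 2.1 Uniform partitions

Let $\sim$ be an equivalence relation on all rules over $\Sigma$ and an infinite supply of nonterminals. As in [11], $\mathcal G(\sim)$ is the class of CFGs with no two distinct equivalent rules. We denote the class of their languages by $\mathcal L(\sim)$.

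**Definition 1** *The relation $\sim$ is* uniform *if the following hold.*

- *(U1) Equivalent rules have the same left side and the same terminal.*
- *(U2) If $\rho\sim\rho'$, then $f(\rho)\sim f(\rho')$ for every map $f$ sending nonterminals to nonterminals and terminals to terminals.*

*The* type *of $\sim$ is the relation $\approx$ on $\{0,1,2\}$ such that $i\approx j$ iff $(A\to a\beta)\sim(A\to a\gamma)$ for all $A,a,\beta,\gamma$ with $|\beta|=i$ and $|\gamma|=j$.*

Condition (U1) says exactly that $\mathcal G(\sim)$ contains all SDGs. Condition (U2) says that equivalence survives renaming and merging of symbols. This is natural for a learner that forms nonterminals by merging candidates, as in [11].

A type is symmetric and transitive, and $0\approx0$. It is therefore a partition of a subset of $\{0,1,2\}$ containing $0$, and we denote it by its blocks. There are ten possibilities:

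$$[012],\ [0|12],\ [01|2],\ [02|1],\ [0|1|2],\ [01],\ [02],\ [0|1],\ [0|2],\ [0].$$

Each occurs: declare two distinct $a$-rules of the same nonterminal equivalent iff their ranks lie in a common block.

**Definition 2** *A CFG is* rank-deterministic *if, for all $A$ and $a$, the $a$-rules of $A$ have distinct ranks. It is* strict *if, in addition, a rule $A\to a$ is always the only $a$-rule of $A$.*

These conditions allow at most three and at most two $a$-rules of $A$, respectively.

### 2.2 Unique paths and queries

The following notions from [11] are used only in Section 6.

**Definition 3** *A CFG $G$ is a* unique path CFG *if every nonterminal $A$ has words $u_A,v_A$ with $S\overset*\Rightarrow u_AAv_A$ and $L_G(A)=u_A\backslash L(G)/v_A$. A* unique path complete set *(UPCS) is a finite set that meets $u_A\Sigma^*v_A$ for every $A$, for some such choice of words.*

A membership query asks whether a word is in the target language. An equivalence query asks whether a grammar generates the target language. If it does not, a word in the symmetric difference is returned.

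## 3 The conversion algorithm

**Theorem 4** *Let $G$ be a CFG with at most $m$ rules, where $m\ge\sigma$. The following can be constructed in time $m^{O(\sigma\log\sigma)}$.*

1. *A strict CFG for $\{w\in L(G)\mid |w|>k\}$, for some $k=O(\sigma\log m)$.*
2. *A rank-deterministic CFG $G'$ for $L(G)$, which is strict if $L(G)$ is prefix-free.*

*No word has more derivation trees in these grammars than in $G$. In particular, unambiguity is preserved.*

The algorithm has four steps.

1. Take as nonterminals the two-sided quotients by short sentential contexts.
2. Give them long rules, so that the terminals of a rule leave few choices for its nonterminals.
3. Express each choice by the positions at which rules of rank 2 are used.
4. Add the short words.

Step 2 uses the balanced splitting of derivation trees, which goes back to Lewis, Stearns and Hartmanis [9]. Spreading a choice over a block of logarithmic length is an idea used in [3][4]. There the choice is written in additional letters. Here it must be written in the shape of the derivation tree.

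### 3.1 Items

We may assume that $L(G)\ne\emptyset$ and that $G$ has no useless symbols. Introduce rules $T_a\to a$. Replace $A\to aB$ by $A\to T_aB$, and replace $A\to aBC$ by $A\to T_a[BC]$ and $[BC]\to BC$. This gives a grammar $G_0=(N_0,\Sigma,P_0,S)$ in Chomsky normal form with $|N_0|,|P_0|\le3m$. Each word keeps its number of derivation trees.

In this section, $\overset*\Rightarrow$ refers to $G_0$, and derivation trees of $G_0$ may have nonterminal leaves.

Put $s=2\sigma$. Let $t$ be the least positive integer for which $k=st+t+2$ satisfies

$$2^t\ \ge\ 9m\sigma^2(3k+4)^3(k+1)^3.\tag{1}$$

Then $t=O(\log m)$, $k=O(\sigma\log m)$ and $t\le k/2$. Give each terminal weight $1$ and each symbol of $N_0$ weight $t$. Let $\mathrm{wt}(\gamma)$ be the total weight of a string $\gamma$.

**Definition 5** *An* item *is a tuple $I=(X,\alpha,\beta,\ell)$ with $X\in N_0$, $\alpha,\beta\in(N_0\cup\Sigma)^*$, $\mathrm{wt}(\alpha\beta)\le2k$ and $1\le\ell\le k+1$. Its language is*

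$$L(I)=\{w\in\Sigma^+\mid X\overset*\Rightarrow\alpha w\beta,\ \min(|w|,k+1)=\ell\}.$$

*The item is* short *if $\ell\le k$, and* long *otherwise.*

The language of $I_0=(S,\varepsilon,\varepsilon,k+1)$ consists of the words of $L(G)$ longer than $k$.

### 3.2 Plans

Let $\diamond$ be a new symbol of weight $0$, called a hole.

**Definition 6** *Let $I=(X,\alpha,\beta,k+1)$ be a long item, let $u\in\Sigma^{st+2}$ and $v\in\Sigma^t$, and put $W=\mathrm{wt}(\alpha uv\beta)$. A* plan *for $(I,u,v)$ consists of a number $r\in\{1,2,3\}$, numbers $\ell_1,\dots,\ell_r\in\{1,\dots,k+1\}$, a rule $Y\to Z_1Z_2$ of $G_0$, and a factorization*

$$\alpha u\diamond^r v\beta=\gamma_0\gamma_1\gamma_2\gamma_3.$$

*With $Z_0=X$, $\delta_0=\gamma_0Y\gamma_3$, $\delta_1=\gamma_1$ and $\delta_2=\gamma_2$, we require the following.*

- *(P1) $\max\{\mathrm{wt}(\gamma_1),\mathrm{wt}(\gamma_2)\}\le W/2<\mathrm{wt}(\gamma_1\gamma_2)$.*
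- *(P2) Each $\delta_i$ contains at most one hole.*
- *(P3) If $\delta_i$ contains no hole, then $Z_i\overset*\Rightarrow\delta_i$.*

*If the $j$-th of the $r$ holes lies in $\delta_i=\alpha'\diamond\beta'$, we put $J_j=(Z_i,\alpha',\beta',\ell_j)$.*

We have $k\le W\le3k$. By (P1), each $\delta_i$ has weight at most $W/2+t\le2k$, so each $J_j$ is an item. By (1), the number of plans for $(I,u,v)$ is at most

$$3\cdot(k+1)^3\cdot3m\cdot(3k+4)^3\le2^t/\sigma^2.\tag{2}$$

We define an auxiliary grammar $H$, with longer right sides, whose nonterminals are the items. A short item $I$ has the rules $I\to w$ for $w\in L(I)$. A long item $I$ has the rule

$$I\to uJ_1\cdots J_rv$$

for all $u,v$ and every plan for $(I,u,v)$.

### 3.3 Encoding a choice by ranks

We construct a CFG $G_1$ with a nonterminal $\hat I$ for each item $I$. Its start symbol is $\hat I_0$, and it contains the rules $T_a\to a$.

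For a short item $I$ with last component $\ell$, take nonterminals $[I,u]$ for $u\in\Sigma^*$ with $|u|<\ell$, and put $\hat I=[I,\varepsilon]$. The rules are $[I,u]\to a[I,ua]$ for $|ua|<\ell$, and $[I,u]\to a$ for $ua\in L(I)$.

For long items, fix a bijection $i\mapsto(b(i),c(i))$ from $\{1,\dots,s\}$ to $\Sigma\times\{0,1\}$. For a sequence $y=i_1\cdots i_t$, put

$$v(y)=b(i_t)\cdots b(i_1),\qquad c(y)=c(i_1)\cdots c(i_t).$$

Let $I$ be long. By (2), for each $u\in\Sigma^{st}$ and $v\in\Sigma^t$, there are at most $2^t$ rules $I\to uaa'J_1\cdots J_rv$ in $H$ with $a,a'\in\Sigma$. Label these rules with distinct strings in $\{0,1\}^t$.

Take nonterminals $\langle I,u,y\rangle$ with $u\in\Sigma^{\le st}$ and $y\in\{1,\dots,s\}^{\le t}$, and put $\hat I=\langle I,\varepsilon,\varepsilon\rangle$. Their rules are as follows.

- **(R1)** $\langle I,u,y\rangle\to a\langle I,ua,y\rangle$, if $|u|<st$.
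- **(R2)** $\langle I,u,y\rangle\to a\langle I,ua,yi\rangle T_{b(i)}$, if $|y|<t$ and the number $i=|ua|-s|y|$ lies in $\{1,\dots,s\}$.
- **(R3)** Suppose that $|u|=st$, $|y|=t$, and $c(y)$ labels the rule $I\to uaa'J_1\cdots J_r\,v(y)$. With a new nonterminal $D$, take
$$\langle I,u,y\rangle\to aD\hat J_3,\qquad D\to a'\hat J_1\hat J_2,$$
omitting $\hat J_j$ when $j>r$.

Thus (R2) is used once in each block of $s$ letters. Its position in the block specifies one letter at the right end of the word and one bit of the label.

### 3.4 Short words

To obtain $G'$, add to $G_1$ nonterminals $S_u$ for $u\in\Sigma^*$ with $|u|<k$, and the rules

$$
\begin{aligned}
S_u&\to a &&\text{if } ua\in L(G),\\
S_u&\to aS_{ua} &&\text{if } |ua|<k,\\
S_u&\to a\langle I_0,ua,i\rangle T_{b(i)} &&\text{if } i=|ua|\le s.
\end{aligned}
$$

Make $S_\varepsilon$ the start symbol and delete all useless rules.

### 3.5 Correctness and complexity

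**Lemma 7** *For every item $I=(X,\alpha,\beta,\ell)$, we have $L_H(I)=L(I)$. The number of $H$-trees of a word $w$ from $I$ is at most the number of $G_0$-trees of $\alpha w\beta$ from $X$.*

**Proof:** We use induction on $|w|$, for all items simultaneously. Both claims are immediate for short items, so let $I$ be long.

Suppose that $w=uz_1\cdots z_rv$ is derived by the rule of a plan, with $z_j\in L_H(J_j)$. By induction, $z_j\in L(J_j)$. Let $\bar\delta_i$ be $\delta_i$ with its hole, if any, filled by the corresponding $z_j$. The definition of $J_j$ and (P3) give $Z_i\overset*\Rightarrow\bar\delta_i$ for $i=0,1,2$. Joining these three derivations by $Y\to Z_1Z_2$ gives $X\overset*\Rightarrow\alpha w\beta$. Since $|w|>|uv|=k$, we have $w\in L(I)$.

Conversely, let $w\in L(I)$. Write $w=uzv$ with $|u|=st+2$ and $|v|=t$, so that $z\ne\varepsilon$. Take a $G_0$-tree of $\alpha uzv\beta$ from $X$. Give weight $0$ to the leaves in $z$ and the usual weights to the other leaves. Call a node *heavy* if the leaves of its subtree have total weight greater than $W/2$.

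The root is heavy. No leaf is heavy, because $t\le k/2\le W/2$. The heavy nodes therefore form a path from the root to an internal node. This last heavy node cannot have a single child, so it uses a rule $Y\to Z_1Z_2$.

Cut the yield into four factors: the part to the left of this node, the yields of its two children, and the part to its right. The word $z$ does not meet both outer factors, since the node would then have weight $0$. Hence the cuts divide $z$ into at most three nonempty pieces $z_1,\dots,z_r$. Replace each piece by a hole, and put $\ell_j=\min(|z_j|,k+1)$. Conditions (P1)–(P3) hold, and $z_j\in L(J_j)$. By induction, $w\in L_H(I)$.

It remains to count trees. Fix one $G_0$-tree for each derivation required in (P3). By induction, the number of $H$-trees of $w$ is at most the number of tuples consisting of

- a plan,
- a factorization $z=z_1\cdots z_r$ with $z_j\in L(J_j)$, and
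- a $G_0$-tree of $\bar\delta_i$ from $Z_i$ for each $\delta_i$ that has a hole.

Joining the trees as above maps such a tuple to a $G_0$-tree of $\alpha w\beta$. By (P1), the joining node is its last heavy node. The cutting procedure thus recovers the tuple, so the map is injective. □

**Lemma 8** *The grammar $G_1$ is strict. For every $I$ and $w$, the $G_1$-trees of $w$ from $\hat I$ are in bijection with the $H$-trees of $w$ from $I$.*

**Proof:** The nonterminals $T_a$, $[I,u]$ and $D$ have at most one rule for each letter. If $|u|<st$, then for each letter $\langle I,u,y\rangle$ has one rule of rank 1, at most one of rank 2, and none of rank 0. If $|u|=st$, it has at most one rule in all. Hence $G_1$ is strict.

For a short item, each word of $L(I)$ has exactly one tree in each grammar. For a long item, a terminating derivation from $\hat I$ must use (R1) and (R2) until it reaches some $\langle I,u,y\rangle$ with $|u|=st$ and $y=i_1\cdots i_t$. For given $u$ and $y$, there is exactly one way to do so: use (R2) at the positions $(j-1)s+i_j$ for $1\le j\le t$, and (R1) elsewhere. The result is

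$$u\,\langle I,u,y\rangle\,T_{b(i_t)}\cdots T_{b(i_1)}.$$

The map $y\mapsto(v(y),c(y))$ is a bijection onto $\Sigma^t\times\{0,1\}^t$. Thus (R3) completes exactly one simulation of each $H$-rule of $I$, and nothing else. □

**Proof of Theorem 4:** By Lemmas 7 and 8, $G_1$ is the grammar required in part 1.

In $G'$, the first two kinds of new rules derive each word of $L(G)$ of length at most $k$ exactly once. Every terminating derivation from $\hat I_0$ uses (R2) within its first $s$ steps. These derivations correspond bijectively to those from $S_\varepsilon$ that use the third kind of new rule. Therefore $L(G')=L(G)$, and no word gains derivation trees.

The new rules are rank-deterministic. If $S_u\to a$ and another $a$-rule of $S_u$ are both useful, then $L(G)$ contains $ua$ and a proper extension of it. So $G'$ is strict when $L(G)$ is prefix-free.

For the time bound, write each symbol of $N_0$ as $t$ bits, using two fresh letters. This shows that at most $(\sigma+2)^{2k+1}$ strings have weight at most $2k$. Since $m\le2^t$, the numbers of items, plans and constructed rules are all $\sigma^{O(k)}$. Every derivability test concerns a sentential form of length $O(k)$, and takes polynomial time by the CYK algorithm. The total is $\sigma^{O(k)}=m^{O(\sigma\log\sigma)}$. □

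## 4 Optimality of the conversion

### 4.1 The number of rules

Consider the CFL

$$F=\{a^nb^j\mid a,b\in\Sigma,\ a\ne b,\ n\ge1,\ 0\le j\le n\}.$$

**Lemma 9** *Let $G$ generate $F$. For every $a\in\Sigma$, some nonterminal of $G$ has at least three $a$-rules. This holds even if ranks greater than 2 are allowed.*

**Proof:** Suppose that the claim fails for $a$. Put $F_n=(a^n\backslash F)-\{\varepsilon\}$, so that $F_0=L_G(S)$.

If $L_G(A)=F_n$, then $A$ derives both $a$ and $aa$. Its two $a$-rules must therefore be $A\to a$ and some $A\to aB$, which gives $L_G(B)=F_{n+1}$. Thus every $F_n$ is the language of a nonterminal. But for $n,j\ge1$ and $b\ne a$, we have $b^j\in F_n$ iff $j\le n$. This requires infinitely many nonterminals. □

**Corollary 10** *Every CFL over $\Sigma$ is a letter-to-letter image of an SDL over $3\sigma$ letters. For $F$, no smaller alphabet suffices.*

**Proof:** In a rank-deterministic grammar, replace $A\to a\beta$ by $A\to(a,|\beta|)\beta$. This gives an SDG over $\Sigma\times\{0,1,2\}$. With fewer than $3\sigma$ letters, some $a$ has at most two preimages. The image of an SDG then has at most two $a$-rules per nonterminal, and Lemma 9 applies. □

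### 4.2 The size of the grammar

**Theorem 11** *Fix $\sigma\ge2$. For arbitrarily large $m$, there is a CFG with at most $m$ rules such that every equivalent rank-deterministic CFG has at least $m^{(1-o(1))\sigma\ln\sigma}$ nonterminals.*

**Proof:** The language will combine a checksum with a mirror condition. The checksum makes it hard to split a word early, and the mirror forces the grammar to remember what it has read until then.

*The language.* Identify $\Sigma$ with $\mathbb Z_\sigma$. For $h\ge3$, put $K=\lfloor(h-2)\sigma\ln\sigma\rfloor$. Consider the words

$$w=x\,y\,x^R z,\qquad |x|=K,\quad |y|=|z|=(K+1)h,$$

where $x^R$ is the reversal of $x$. Let $n$ be their common length. For a position $i$ in $x^R$, put $e_i=0\in\mathbb Z_\sigma^h$. For any other position, let $e_i$ be the unit vector with index $i\bmod h$. The *sum* of a factor at given positions is $\sum w_ie_i$ over those positions. Let $L_h$ consist of the words of this form with total sum $0$.

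A CFG for $L_h$ guesses the sum of $xy$, generates $xyx^R$ from the outside inwards with $y$ read from left to right, and generates $z$ with the opposite sum. Its nonterminals record a position and the sum still required. For example, the rules inside $x$ are $P_{i,g}\to aP_{i+1,g-ae_i}T_a$. This takes at most $m=O(n\sigma^{h+1})=\sigma^{(1+o(1))h}$ rules.

*Descents.* Let $G$ be a rank-deterministic CFG for $L_h$ without useless symbols. All words derived from one nonterminal have the same length. Call the nonterminal *small* if this length is less than $h$.

A *descent* is a derivation $S\overset*\Rightarrow uAv$ made of steps of two kinds. A step either applies a rule of rank 1, or applies a rule of rank 2 with exactly one small nonterminal and rewrites that nonterminal to a terminal word. After $d$ steps, $|u|\ge d$ and $|uv|\le dh$. The *mass* of the descent is $\sigma^{-|uv|}$.

Consider a descent with $d<K$ steps and a letter $a$. The $h$ positions following $ua$ lie in $xy$, and the $h$ positions preceding $v$ lie in $z$. We call these the two *windows*. Each window carries every unit vector exactly once.

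If $A\to aBC$ is a rule, then $uaL_G(B)L_G(C)v\subseteq L_h$. Hence all words of $B$ have the same sum at their positions, and likewise for $C$. If one of them is small, it lies within a window, so it generates only one word.

For each $a$, the descent thus has at most one extension of each kind. The first kind multiplies its mass by $\sigma^{-1}$, and the second by at most $\sigma^{-2}$. For $d\le K$, the total mass of the $d$-step descents is therefore at most $(1+1/\sigma)^d$.

*Most words need a long descent.* After $d<K$ steps, the current nonterminal derives words longer than $2h$. So every derivation tree begins either with a $K$-step descent, or with a shorter descent followed by a rule $A\to aBC$ in which neither $B$ nor $C$ is small. We bound the probability that a uniformly random $w\in L_h$ has a tree of the second kind.

The letters of $xy$ and the last $Kh$ letters of $z$ are independent and uniform, because every choice of them extends to exactly one word of $L_h$. For a given descent with fewer than $K$ steps and a given $a$, the probability that $w$ has prefix $ua$ and suffix $v$ is thus $\sigma^{-|uav|}$.

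There is at most one rule $A\to aBC$, and it prescribes the sum at the positions of $B$. Conditioned on the prefix and suffix, this sum is uniform on $\mathbb Z_\sigma^h$. Indeed, the left window lies in $B$ and the right window lies in $C$. We can add any vector in the left window, subtract it in the right window, and update $x^R$. This permutes the words of $L_h$ with the given prefix and suffix.

Summing over descents and letters, the probability is at most

$$\sigma^{-h}\sum_{d<K}(1+1/\sigma)^d\ \le\ \sigma^{1-h}e^{K/\sigma}\ \le\ 1/\sigma\ \le\ 1/2.$$

*Counting nonterminals.* At least half of the words of $L_h$ have a tree beginning with a $K$-step descent. Hence at least $\sigma^K/2$ words $x$ occur as the first $K$ letters of $u$ in a $K$-step descent $S\overset*\Rightarrow uAv$.

Since $|uv|\le Kh$, the factor $x^R$ lies within the part derived from $A$. It can be read off any word of $L_G(A)$, at an offset determined by $|u|$. So the pair $(A,|u|)$ determines $x$, and

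$$|N|\ \ge\ \frac{\sigma^K}{2Kh}\ =\ \sigma^{(1-o(1))h\sigma\ln\sigma}\ \ge\ m^{(1-o(1))\sigma\ln\sigma}.\qquad\Box$$

## 5 Classification of uniform partitions

Two languages are *finite variants* if their symmetric difference is finite. Two classes *agree up to finite differences* if every language in either class has a finite variant in the other.

**Theorem 12** *For uniform $\sim$, the class $\mathcal L(\sim)$ depends only on the type of $\sim$. Exactly six classes occur, one for each row below.*

| Type | $\mathcal L(\sim)$ |
|---|---|
| $[012]$ | the SDLs |
| $[0\vert12]$ | a larger class, which omits all finite variants of some CFL |
| $[01\vert2]$ | a class containing all prefix-free CFLs and a finite variant of every CFL |
| $[02\vert1]$ | another class with these two properties |
| $[01]$ | the CFLs that contain no pair of words $a$, $ab$ with $a,b\in\Sigma$ |
| $[0\vert1\vert2]$, $[0\vert1]$, $[0\vert2]$, $[02]$, $[0]$ | all CFLs |

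*Up to finite differences there are exactly three classes: those of the first row, the second row and the last row. For a type in the last row and fixed $\Sigma$, every CFG can be converted into an equivalent member of $\mathcal G(\sim)$ in polynomial time.*

We need two lemmas. Say that a CFG *obeys* $\approx$ if it has no two distinct rules $A\to a\beta$ and $A\to a\gamma$ with $|\beta|\approx|\gamma|$.

**Lemma 13** *Let $\sim$ be uniform of type $\approx$. Every member of $\mathcal G(\sim)$ obeys $\approx$. Every CFG obeying $\approx$ can be converted into an equivalent member of $\mathcal G(\sim)$ in polynomial time.*

**Proof:** The first claim follows from Definition 1. For the second, make a copy $A^{\rho,j,p}$ of each nonterminal $A$ for every rule $\rho$, position $j\in\{1,2\}$ and parity $p\in\{0,1\}$. For each rule $\rho=(A\to aB_1\cdots B_i)$, give every copy of $A$ with parity $p$ the right side

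$$aB_1^{\rho,1,1-p}\cdots B_i^{\rho,i,1-p}.$$

Each copy generates the language of its original, so any copy of $S$ can be the start symbol.

In two distinct $a$-rules of one copy, the nonterminals on the right sides are pairwise distinct and differ from the left side. If these rules were equivalent, then by (U2) all pairs of rules of the same two ranks, with a common left side and terminal, would be equivalent. Their ranks would be related by $\approx$, contrary to the assumption. By (U1), no other pairs need checking. □

Fix distinct letters $a,b$, and consider the prefix-free CFL

$$E=\{a^nba^n\mid n\ge1\}\cup\{a^nbb^n\mid n\ge1\}.$$

**Lemma 14** *No CFG obeying $[0|12]$ generates a finite variant of $E$.*

**Proof:** Suppose that $G$ does, and put $R_i=(a^i\backslash L(G))-\{\varepsilon\}$. Each $R_i$ is infinite. For large $i$, we have $ba^n\in R_i$ iff $n=i$, so these sets are pairwise distinct. Since $R_0=L_G(S)$, it suffices to show that if $R_i$ is the language of a nonterminal $A$, then so is $R_{i'}$ for some $i'>i$.

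There is exactly one rule $A\to a\beta$ with $\beta\ne\varepsilon$, and $L_G(\beta)=R_{i+1}$. If $|\beta|=1$, we are done. Let $\beta=BC$. Then $L_G(C)$ contains a word $y$ ending in $a$ and a word $y'$ ending in $b$.

For any sufficiently long $x\in L_G(B)$, we have $a^{i+1}xy=a^nba^n$ and $a^{i+1}xy'=a^{n'}bb^{n'}$ for some $n,n'$. A common prefix of these words has length at most $n+1$, so $|x|\le n\le|y|$. Thus $L_G(B)$ is finite, and $L_G(C)$ is infinite.

Choose $z\in L_G(C)$ so long that, for every $x\in L_G(B)$, the word $a^{i+1}xz$ belongs to $E$ and has its first $b$ in $z$. Then $x\in a^+$. The number of letters after this $b$ determines the length of the whole word, and hence $|x|$. So $L_G(B)=\{a^j\}$ for some $j$, and $L_G(C)=R_{i+1+j}$. □

**Proof of Theorem 12:** By Lemma 13, it is enough to study the grammars obeying each type. Those obeying $[012]$ are the SDGs, and they also obey $[0|12]$.

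Strict grammars obey each of the eight types with $1\not\approx2$. By Theorem 4, these types give all prefix-free CFLs and a finite variant of every CFL. Rank-deterministic grammars obey $[0|1|2]$, $[0|1]$, $[0|2]$ and $[0]$, so these four types give all CFLs.

For $[02]$ and $[01]$, note that every CFL is a finite union of languages with strict grammars: its long part, and one singleton for each short word. We use such grammars with disjoint sets of nonterminals, and a new start symbol $S$.

- *Type $[02]$.* Given a CFL $L$, take $S\to a$ for $a\in L$. Take also $S\to aX$, where $X$ ranges over the start symbols of strict grammars whose languages have union $(a\backslash L)-\{\varepsilon\}$. Rank 1 is unrestricted, so this grammar for $L$ obeys $[02]$.
- *Type $[01]$.* Generating both $a$ and $ab$ requires $a$-rules of ranks 0 and 1 at the start symbol, which is forbidden. Let $L$ contain no such pair. Take $S\to a$ for $a\in L$, and take $S\to aD_a$ and $D_a\to b$ for $ab\in L$. Take also $S\to aT_bX$ and $T_b\to b$, where $X$ ranges in the same way for $(ab\backslash L)-\{\varepsilon\}$. Rank 2 is unrestricted, so this grammar for $L$ obeys $[01]$.

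For fixed $\Sigma$, these constructions take polynomial time. There are polynomially many short words, and grammars for the quotients are obtained by standard polynomial constructions.

We now separate the six classes. The language $\{a,aa\}$ belongs exactly to rows 2, 4 and 6. By Lemma 14, $E$ belongs exactly to rows 3 to 6. It remains to separate row 4 from row 6, and row 3 from row 5.

A grammar obeying $[02|1]$ has at most two $a$-rules per nonterminal. By Lemma 9, it does not generate $F$.

The language $\{aa,ab,aaa,abb\}$ belongs to row 5. Suppose that a grammar obeying $[01|2]$ generates it. Its unique rule $S\to aB$ requires $B\to a$ and $B\to b$. Then $B$ has no $a$-rule or $b$-rule of rank 1. Both $aaa$ and $abb$ must therefore use the unique rule $S\to aCD$. This rule also generates $aab$, a contradiction.

Finally, rows 3 to 6 agree up to finite differences, and Lemma 14 separates them from rows 1 and 2. The language $a^+$ belongs to row 2. None of its finite variants is prefix-free, so none belongs to row 1. □

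## 6 Learning with partitionable hypotheses

The learning theorem of [11] is stated for an arbitrary partition. Its consistency check, however, deletes $A\to a\beta$ on finding a nonempty word $w$ such that $A$ derives $aw$ but $\beta$ does not derive $w$. This is safe for the types $[012]$ and $[0|12]$. For the other types it can delete a rule of the target, since a second $a$-rule may account for $aw$.

For the five types in the last row of Theorem 12, the conversion gives a different proof over a fixed alphabet. It does not require the target grammar to be partitionable. The learning loop is the usual diagnosis of incorrect rules, as in Angluin [1], with the candidate nonterminals of [11].

**Theorem 15** *Fix $\Sigma$ and a uniform $\sim$ whose type is in the last row of Theorem 12. The language of every unique path CFG is exactly learnable from a UPCS, membership queries, and equivalence queries with hypotheses in $\mathcal G(\sim)$. The time is polynomial in the total length of the UPCS and the maximum length of a counterexample.*

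**Proof:** Let $L$ be the target language. Let $C$ be the set of pairs $(u,v)$ such that $u\Sigma^*v$ meets the UPCS, and interpret $(u,v)$ as the language $u\backslash L/v$. Call a rule over $C$ *sound* if the language of its right side is contained in that of its left side.

Start with the grammar $M$ that has all rules over $C$ and the start symbol $(\varepsilon,\varepsilon)$. Map the target's start symbol to $(\varepsilon,\varepsilon)$, and every other nonterminal $A$ to $(u_A,v_A)$. The target's rules become sound rules of $M$. Thus $L\subseteq L(M)$ as long as only unsound rules are deleted.

Convert $M$ into $\mathcal G(\sim)$ by Theorem 12, and ask an equivalence query. A counterexample lies in $L(M)-L$. Parse it with $M$, and use membership queries to find a lowest node whose yield is outside the interpretation of its label. Such a node exists, since the yield of the root is outside $L$. Its rule is unsound, so delete it from $M$ and repeat.

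There are $O(\sigma|C|^3)$ rounds, and each takes polynomial time. □

## 7 Conclusions

We have shown that

- uniform partitions define exactly six language classes, and three up to finite differences;
- every CFL has a grammar with at most one $a$-rule of each rank per nonterminal, and the resulting bound of three rules is optimal; and
- the conversion to this form has polynomial size, with optimal exponent $\Theta(\sigma\log\sigma)$.

Hence, up to finitely many words, the only uniform partitionable class strictly between the SDLs and the CFLs is that of type $[0|12]$. Its grammars are SDGs with arbitrary rules $A\to a$ added.

The classification uses closure under merging of symbols. It does not cover partitions that are invariant only under renaming, which can treat rules such as $A\to aBB$ separately. We also leave open polynomial time learning with hypotheses of the types $[01|2]$ and $[02|1]$.
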